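# A SHORT PROOF OF THE CAPACITY AND GENERALIZATION BOUNDS FOR PLISA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

`PLISA` is an unrolled path-following algorithm for sparse recovery, for which Chen, Sun and Song (2022) gave a capacity bound and a generalization bound. We derive both from one invariant: the penalized loss never exceeds its value at the origin. The invariant keeps the iterates sparse, and on sparse vectors each layer is a contraction. Capacity then follows from a geometric series, and generalization from Hoeffding's inequality on a grid. The capacity theorem is proved under its original assumptions. The generalization theorem is false as printed, because its proof leaves one hypothesis of a lemma unchecked. We give a counterexample and prove the full bound under a weaker hypothesis than the unchecked one.

## 1 INTRODUCTION

Sparse recovery asks for an estimate of a sparse vector $\beta^*\in\mathbb R^d$ from observations $Z_{1:n}$. When many related instances must be solved, the tuning parameters of a solver can be learned from examples. Chen, Sun and Song (2022), henceforth CSS, do this for the path-following method of Wang et al. (2014). Their two main theorems address the following questions about the resulting network, `PLISA`.

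1. **Capacity** (CSS Theorem 3.1): how small an error can one parameter achieve on all training problems?
2. **Generalization** (CSS Theorem 4.1): by how much can the expected error exceed the training error?

Their analysis follows the path. Each block is shown to bring an optimality residual low enough to warm-start the next. Six perturbation lemmas and Dudley's integral then bound a Rademacher complexity. This paper makes three contributions.

**1. One invariant.** We compare every iterate with the origin and with $\beta^*$. Optimality residuals, minimizers of the intermediate objectives, and the lower bound on the number of layers per block all disappear.

**2. One perturbation estimate.** A Lipschitz bound that is uniform in the depth already implies the generalization bound of CSS. The only probabilistic tool is Hoeffding's inequality.

**3. A necessary correction.** CSS apply their Lemma G.4 without verifying its last hypothesis. Without it, their Theorem 4.1 fails, and so does the explicit statistical constant in their Appendix E. We recover both under a weaker hypothesis. Their Theorem 3.1, whose constants may depend on the chosen parameter, needs no added hypothesis.

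Both main theorems are proved in Appendices B–D. Appendix E, which compares the hypotheses and gives the counterexample, is not used in those proofs.

## 2 `PLISA` AND THE PROBLEM SETTING

For a problem $(Z_{1:n},\beta^*)$ with empirical loss $L(\beta)=L_n(Z_{1:n},\beta)$, write
$$S=\operatorname{supp}\beta^*,\qquad u=\nabla L(\beta^*),\qquad \lambda_0=|\nabla L(0)|.$$
Other notation is listed in Appendix A. Throughout, the problem space $\mathcal P$ satisfies Assumption C.1 of CSS, restated here.

**Assumption 2.1** (Problem space). *Fix positive integers $s^*,\tilde s$ and positive constants $\rho_-\le\rho_+$, $B_1$, $B_2$ with $\tilde s>(121\rho_+/\rho_-+144\rho_+^2/\rho_-^2)s^*$. Put $s=s^*+2\tilde s$. Every problem in $\mathcal P$ satisfies:*

*(a) $|S|\le s^*$ and $\|\beta^*\|_\infty\le B_1$;*

*(b) $\rho_-\|v\|^2\le v^\top\nabla^2L(\beta)v\le\rho_+\|v\|^2$ for all $\beta$ and all $v$ with $\|v\|_0\le s$;*

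*(c) $8|u|\le\lambda_0\le B_2$ entrywise.*

### 2.1 ARCHITECTURE

The parameter is $\theta=\{\eta,\lambda^*,w,\alpha\}$. The penalty
$$P_w(\lambda,\beta)=\sum_j\lambda_j|\beta_j|+Q_w(\lambda,\beta)$$
mixes $\ell_1$, MCP and SCAD with weights $\tilde w=\operatorname{softmax}(w)$. Its concave part $Q_w$ has curvature at most $\xi=\tilde w_2/b+\tilde w_3/(a-1)$, where $b$ and $a$ are the MCP and SCAD hyperparameters (Appendix B).

The network starts at $\beta=0$. Block $t=1,\dots,T$ sets $\lambda_t=(\sigma(\eta)^t\circ\lambda_0)\vee\lambda^*$ and applies the following layer $K$ times:
$$\beta\mapsto\beta^+=\mathcal T_{\alpha\lambda_t}\big(\beta-\alpha\nabla f(\beta)\big),\qquad f=L+Q_w(\lambda_t,\cdot).\tag{1}$$
The final output is $\beta_T$.

Call $\theta$ *admissible* if $0<\alpha\le1/\rho_+$, $\xi<\rho_-$ and $\lambda^*>0$. For such $\theta$, set
$$\mu=\rho_--\xi,\qquad \kappa=\rho_+/\mu,\qquad W=(\alpha\mu)^{-1}+\kappa^2.$$

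### 2.2 LEARNING-TO-LEARN SETTING

A training set $\mathcal D_m$ consists of $m$ problems from $\mathcal P$. We write $\mathcal L_{train}(\theta)$ for the average of $\|\beta_T-\beta^*\|^2$ over $\mathcal D_m$, and $\mathcal L_{gen}(\theta)$ for its expectation under a distribution $\mathbb P$ on $\mathcal P$.

### 2.3 SAFE PARAMETERS

Both theorems of CSS rest on their Theorem D.1, which applies their Lemma G.4 in every block. Besides $\lambda_t\ge8|u|$, that lemma requires
$$\Big(\frac{121}{\alpha\mu}+144\kappa^2\Big)\|(\lambda_t)_S\|^2\le\tilde s\,\min_{j\notin S}\lambda_{t,j}^2.\tag{2}$$
It does so with a lower bound $\alpha_{\min}$ in place of $\alpha$, which is more demanding still. Condition (2) does not follow from the stated assumptions. We use the following condition instead.

**Definition 2.1** (Safety). *Let $A=S\cup\{j:8|u_j|>\lambda_j^*\}$, $g=\|(\lambda_0)_A\|$ and $r=\lfloor\tilde s/2\rfloor+1$. An admissible $\theta$ is safe for a problem if*
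$$\|\lambda_I^*\|^2\ge6Wg^2\qquad\text{for every }I\subseteq S^c\text{ with }|I|=r.\tag{3}$$

**Proposition 2.1** (Sufficient conditions). *An admissible $\theta$ is safe in each of these cases:*

*(a) $\lambda^*\ge8|u|$, $\sigma(\eta)\ge0.9$, and (2) holds for $t=1$;*

*(b) all but at most $\tilde s/4$ entries of $\lambda^*$ are at least $B_2\sqrt{12W}$;*

*(c) $d\le\tilde s/2$.*

The proof is in Appendix E.1. By (a), safety holds wherever the argument of CSS applies.

## 3 CAPACITY OF PLISA

### 3.1 FIRST MAIN RESULT: CAPACITY

Fix $\varepsilon>0$ and let $U$ be the union of the supports in $\mathcal D_m$. The regularization vector and the condition number of CSS are
$$\bar\lambda_j=\begin{cases}8\max_{\mathcal D_m}|u_j|\vee\varepsilon,&j\in U,\\ B_2,&j\notin U,\end{cases}\qquad
\kappa_m=1\vee\max_{j\in U}\frac{8\max_{\mathcal D_m}|u_j|}{8\min_{\mathcal D_m}|u_j|\vee\varepsilon}.$$
We have made the floor at $1$ explicit. The last step of their proof also needs a floor, since the ratio vanishes for noiseless data.

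**Theorem 3.1** (Capacity). *Let $\mathcal D_m\subseteq\mathcal P$ and $\varepsilon>0$. Take $\alpha=1/\rho_+$, $\sigma(\eta_j)=0.9$, any $w$ with $\xi<\rho_-$, and $\lambda^*=\Gamma\bar\lambda$. Here $\Gamma\ge1$ is the least factor that makes $\theta$ safe on $\mathcal D_m$, and it always exists. Let $t_0\ge0$ be the least integer with $0.9^{t_0}\lambda_0\le\lambda^*$ on $\mathcal D_m$. Then for every problem in $\mathcal D_m$, every $K\ge1$ and every $T>t_0$,*
$$\|\beta_T-\beta^*\|\le\underbrace{\frac{2B_2\sqrt{s^*}}{\mu}\Big(1-\frac1\kappa\Big)^{K(T-t_0)}}_{\text{optimization error}}+\underbrace{\frac{9\Gamma}{\mu}\,\kappa_m\big\|(|u|\vee\varepsilon)_S\big\|}_{\text{statistical error}}.\tag{4}$$

The proof is in Appendix C. The bound of CSS Theorem 3.1 is
$$\varepsilon^{-1}c_\theta s^*e^{-C_\theta K(T-t_0)}+c'_\theta\kappa_m\|(|u|\vee\varepsilon)_S\|.$$
It follows from (4) with $c_\theta=2B_2(B_2\vee\varepsilon)/\mu$, $C_\theta=-\log(1-1/\kappa)$ and $c'_\theta=9\Gamma/\mu$. As in CSS, $t_0\le\lceil\log_+(B_2/\varepsilon)/\log(10/9)\rceil$.

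*(i) Size of the constants.* If the parameter chosen by CSS satisfies (2), then $\Gamma=1$ and our parameter is theirs. The statistical constant is then $9/\mu$ in place of their $17/\mu$, and $C_\theta$ is twice theirs. In general $\Gamma=O(1/\varepsilon)$ as $\varepsilon\to0$. Section 5 shows that this order cannot be improved.

*(ii) Effect of the penalty.* If $\tilde w_3=0$, the same proof bounds the statistical error by
$$\frac{1+8\Gamma\kappa_m}{\mu}\|(|u|\vee\varepsilon)_{S_1}\|+\frac{1+8\Gamma(1-\tilde w_2)\kappa_m}{\mu}\|(|u|\vee\varepsilon)_{S_2}\|,\tag{5}$$
where $S_2=\{j:|\beta_j^*|>b\lambda_j^*\}$ and $S_1=S\setminus S_2$. For $\Gamma=1$, this implies CSS Lemma 3.1.

## 4 GENERALIZATION ANALYSIS

### 4.1 SECOND MAIN RESULT: GENERALIZATION BOUND

Let $\Theta$ be the set of parameters that are safe for every problem in $\mathcal P$ and satisfy
$$0<\alpha_{\min}\le\alpha\le1/\rho_+,\quad \sigma^{-1}(0.9)\le\eta_j\le\eta_{\max},\quad \xi\le\xi_{\max}<\rho_-,\quad 0<\lambda_j^*\le\lambda_{\max}.$$
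These are the constraints of CSS with their sample-dependent lower bound on $\lambda^*$ removed. Thus, for every sample, $\Theta$ contains all members of their parameter space that are safe on $\mathcal P$.

The constants $R$ and $C$ below depend only on these bounds and on the constants of Assumption 2.1. They do not depend on $d,m,K,T$. Let $\|\theta-\hat\theta\|_\infty$ denote the sup-distance in the coordinates $(\eta,\lambda^*,\tilde w,\alpha)\in\mathbb R^{2d+4}$.

**Lemma 4.1** (Robustness). *For all $\theta,\hat\theta\in\Theta$, all problems in $\mathcal P$ and all $K,T\ge1$,*
$$\|\beta_T(\theta)-\beta^*\|\le R,\qquad\|\beta_T(\theta)-\beta_T(\hat\theta)\|\le C\|\theta-\hat\theta\|_\infty.$$

**Theorem 4.1** (Generalization gap). *Let $\mathcal D_m\sim\mathbb P^m$, $K,T\ge1$ and $p\in(0,1)$. With probability at least $1-p$, every $\theta\in\Theta$ satisfies*
$$\mathcal L_{gen}(\theta)-\mathcal L_{train}(\theta)\le C\sqrt{\frac{d\log(2m)+\log(1/p)}{m}}.\tag{6}$$
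*Consequently, for any $C_\Theta>0$, $c_2\ge0$ and $t_0$, the gap obeys the bound of CSS Theorem 4.1,*
$$c_1\sqrt{\frac{\log(4/p)}m}+\sqrt{\frac{c_2}m\log_+\!\big(\sqrt m\,KTe^{-C_\Theta K(T-t_0)}\big)+\frac{c_3d}m\log_+\!\big(\sqrt m(1-e^{-C_\Theta KT})\big)},\tag{7}$$
*with $c_1,c_3$ independent of $d,m,K,T$.*

Both statements are proved in Appendix D. We write the last logarithm as $\log_+$ so that (7) is defined for small $m$.

*Remark.* If $d\le s$, then Assumption 2.1(b) holds for all vectors. We may then enlarge $\tilde s$ to $2s$, and safety is automatic by Proposition 2.1(c). In that case CSS Theorem 4.1 holds with no added hypothesis.

## 5 WHY A HYPOTHESIS IS NEEDED

**Proposition 5.1** (Counterexample). *There is a finite space $\mathcal P$ satisfying Assumption 2.1 with the following properties.*

*(a) For every $m$, there are a distribution $\mathbb P$ and a parameter meeting all constraints of CSS Theorem 4.1 such that, with probability at least $1/2$, the gap tends to infinity as $T\to\infty$, for every $K$.*

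*(b) For $\mathcal D_m=\mathcal P$, any admissible parameter satisfying the bound of CSS Theorem 3.1 has $c'_\theta\ge c/\varepsilon$, where $c>0$ is an absolute constant.*

The proof is in Appendix E.2. Since (7) is bounded in $T$, part (a) refutes CSS Theorem 4.1 as printed. Part (b) shows that $\Gamma$ cannot be removed from (4).

## 6 RELATED WORK

The closest analyses are those of Xiao and Zhang (2013) and Wang et al. (2014), which CSS adapt. They deduce the sparsity of the next iterate from a bound on the objective, using a counting argument that Xiao and Zhang trace to Zhang and Huang (2008). Steps 1 and 2 in Appendix C are a weighted version of that idea. Those works renew the objective bound at every stage of the path. Our observation is that for `PLISA` the single level $L(0)$ suffices, already under the first instance of (2).

Direct recursions for $\|\beta-\beta^*\|$, as in our Step 4, are standard for thresholding methods. Yang et al. (2014) use one to simplify the analysis of homotopy for least squares with a scalar threshold under a restricted isometry condition. Xiaohan Chen et al. (2018) use one for unfolded ISTA.

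Xinshi Chen et al. (2020) relate generalization to the convergence and stability of an unrolled algorithm, and Schnoor et al. (2021) give covering bounds for unfolded networks. The passage from contraction to Lipschitz dependence on parameters is classical. Ratti (2023) and Fung and Berkels (2024) use it for learned fixed-point maps that are assumed contractive. Appendix D follows the same principle, with contraction available only between sparse iterates.

## 7 DISCUSSION

The recovery argument uses only that $\lambda_t$ decreases to $\lambda^*$. The speed of the decrease and the accuracy of each block play no role in keeping the iterates sparse. The reason is that (2) already forces most entries of $\lambda^*$ to be large relative to the signal when $d\gg\tilde s$. Safety shares this restriction, and we make no claim about unsafe parameters. We also do not reprove the decaying step-size sensitivity in CSS Lemma 4.1, since (7) does not need it.

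## A LIST OF DEFINITIONS AND NOTATIONS

1. $\|\cdot\|$ is the Euclidean norm, $v_J$ is the restriction of $v$ to $J$, and $\log_+x=\log(x\vee1)$.
2. The maximum $\vee$, the product $\circ$, absolute values, powers and the sigmoid $\sigma$ act entrywise.
3. Soft thresholding is $\mathcal T_\tau(x)=\operatorname{sign}(x)(|x|-\tau)_+$, applied entrywise. It is $1$-Lipschitz in $x$ and in $\tau$.
4. A vector is **sparse** if it has at most $\tilde s/2$ nonzero entries outside $S$. The union of $S$ with the supports of four sparse vectors therefore has at most $s$ elements.

## B PENALTY FUNCTIONS

### B.1 ANALYTICAL FORMS

The mixture of $\ell_1$, MCP (Zhang, 2010) and SCAD (Fan and Li, 2001) has $Q_w(\lambda,\beta)=\sum_jq(\lambda_j,\beta_j)$. Here $q(\lambda,\cdot)$ is even and vanishes at $0$. For $x\ge0$ its derivative is
$$q'(\lambda,x)=-\tilde w_2\min\Big\{\lambda,\frac xb\Big\}-\tilde w_3\min\Big\{\lambda,\frac{(x-\lambda)_+}{a-1}\Big\},\qquad b>0,\ a>2.$$
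Thus $q'(\lambda,0)=0$, and $-\lambda\le q'\le0$ for $x\ge0$. Moreover $q'$ has slopes in $[-\xi,0]$ as a function of $x$, and is $1$-Lipschitz in $\lambda$.

### B.2 IMPLICATIONS

The $j$-th summand of $P_w$ equals $\int_0^{|\beta_j|}(\lambda_j+q'(\lambda_j,x))\,dx$. It is therefore nonnegative, nondecreasing in $\lambda_j$, and at least $\lambda_j|\beta_j|-\xi\beta_j^2/2$.

**Lemma B.1** (Restricted contraction). *Let $\theta$ be admissible, and let $\Delta=\beta-\hat\beta$ be supported in a set $J$ with $|J|\le s$. Then*
$$\tfrac{\rho_-}2\|\Delta\|^2\le L(\beta)-L(\hat\beta)-\langle\nabla L(\hat\beta),\Delta\rangle\le\tfrac{\rho_+}2\|\Delta\|^2,\tag{8}$$
$$\|(\nabla f(\beta)-\nabla f(\hat\beta))_J\|\le\rho_+\|\Delta\|,\tag{9}$$
$$\|(\Delta-\alpha\nabla f(\beta)+\alpha\nabla f(\hat\beta))_J\|\le(1-\alpha\mu)\|\Delta\|.\tag{10}$$
*The upper bound in (8) also holds for $f$, and (9) also holds for $L$.*

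*Proof.* Taylor's formula gives (8), and the concavity of $Q_w$ extends its upper bound to $f$. Next, $(\nabla f(\beta)-\nabla f(\hat\beta))_J=(H-D)\Delta_J$. Here $H$ is the $J\times J$ block of $\nabla^2L$ averaged over the segment, and $D$ is diagonal with entries in $[0,\xi]$. The symmetric matrices $H$ and $H-D$ have spectrum in $[\mu,\rho_+]$, which gives the remaining claims. $\square$

## C CAPACITY ANALYSIS: PROOF OF THEOREM 3.1

**Theorem C.1** (Recovery guarantee). *Let $\theta$ be safe for a problem.*

*(a) Every iterate $\beta$ is sparse and satisfies $\|\beta-\beta^*\|\le2g/\mu$.*

*(b) Suppose also that $\lambda^*\ge8|u|$ and that $\lambda_t=\lambda^*$ for $t>t_0$. For $j\in S$, put $v_j=|u_j|+\lambda_j^*+q'(\lambda_j^*,|\beta_j^*|)$. Then for $T>t_0$,*
$$\|\beta_T-\beta^*\|\le(1-\alpha\mu)^{K(T-t_0)}\,\frac{2g}\mu+\frac{\|v\|}\mu.$$

*Proof.* Write $\lambda\ge\lambda^*$ for the current regularization vector. We show that the following property, which holds at $\beta=0$, is preserved:
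$$\beta\text{ is sparse}\quad\text{and}\quad L(\beta)+P_w(\lambda,\beta)\le L(0).\tag{11}$$
By Assumption 2.1(c) and the definition of $A\supseteq S$,
$$\|u_A\|\le g/8,\qquad |u_j|\le\lambda_j/8\quad(j\notin A).\tag{12}$$

**Step 1: the invariant bounds the error.** Assume (11). Put $x=\|\beta-\beta^*\|$ and $\ell=\sum_{j\notin S}\lambda_j|\beta_j|$. Expanding at $0$ by (8) gives
$$L(0)-L(\beta^*)\le g\|\beta^*\|-\tfrac{\rho_-}2\|\beta^*\|^2\le\frac{g^2}{2\mu}.$$
Now expand at $\beta^*$. Using (12) and $P_w(\lambda,\beta)\ge\ell-\xi x^2/2$, we get
$$\frac{g^2}{2\mu}\ge L(\beta)-L(\beta^*)+P_w(\lambda,\beta)\ge-\frac{gx+\ell}8+\frac\mu2x^2+\ell.$$
This rearranges to $(\mu x-g/8)^2+\frac74\mu\ell\le\frac{65}{64}g^2$. Hence
$$x\le2g/\mu,\qquad\ell\le g^2/\mu.\tag{13}$$

**Step 2: the next iterate is sparse.** Suppose not. Choose $I\subseteq\operatorname{supp}\beta^+\setminus S$ with $|I|=r$, and put $\Lambda=\|\lambda_I\|$. Let $h=\nabla f(\beta)-\nabla f(\beta^*)$. By (9) with $J=S\cup\operatorname{supp}\beta\cup I$, we have $\|h_I\|\le\rho_+x\le2\kappa g$.

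Each $j\in I$ survives the threshold in (1), and $\nabla_jf(\beta^*)=u_j$. Therefore
$$\lambda_j<|\beta_j|/\alpha+|u_j|+|h_j|.$$
Multiply by $\lambda_j$ and sum over $I$. By Cauchy–Schwarz, (12) and (13),
$$\Lambda^2<\frac{g^2}{\alpha\mu}+\frac{g\Lambda+\Lambda^2}8+2\kappa g\Lambda.$$
Since $\kappa\ge1$, it follows that
$$\Lambda^2<\frac{8g^2}{7\alpha\mu}+\frac{17}7\kappa g\Lambda\le\frac{8g^2}{7\alpha\mu}+3\kappa^2g^2+\frac{\Lambda^2}2.$$
So $\|\lambda^*_I\|^2\le\Lambda^2<6Wg^2$, which contradicts (3).

**Step 3: the objective does not increase.** The point $\beta^+$ minimizes
$$z\mapsto f(\beta)+\langle\nabla f(\beta),z-\beta\rangle+\frac{\|z-\beta\|^2}{2\alpha}+\sum_j\lambda_j|z_j|.$$
This function equals $L+P_w$ at $z=\beta$. By Step 2 and the upper bound in (8) for $f$, it is at least $L+P_w$ at $z=\beta^+$. Hence $\beta^+$ satisfies (11). Between blocks $\lambda$ can only decrease, which cannot increase $P_w$. So (11) and (13) hold throughout, proving (a).

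**Step 4: contraction.** Now let $\lambda=\lambda^*\ge8|u|$. Define $z_j=\lambda_j\operatorname{sign}\beta_j^*$ on $S$ and $z_j=-u_j$ off $S$. Then
$$\beta^*=\mathcal T_{\alpha\lambda}(\beta^*+\alpha z).$$
The vector $\nabla f(\beta^*)+z$ vanishes off $S$, and for $j\in S$ its $j$-th entry has absolute value at most $v_j$. Compare the last display with (1) on $J=S\cup\operatorname{supp}\beta\cup\operatorname{supp}\beta^+$. By (10),
$$\|\beta^+-\beta^*\|\le\|(\beta-\alpha\nabla f(\beta)-\beta^*-\alpha z)_J\|\le(1-\alpha\mu)\|\beta-\beta^*\|+\alpha\|v\|.$$
Iterating over the last $K(T-t_0)$ layers, starting from the bound in (a), proves (b). $\square$

*Proof of Theorem 3.1.* For every $\Gamma\ge1$ and every training problem, $\lambda^*\ge8|u|$. Thus $A=S$, and $g\le B_2\sqrt{s^*}$ does not depend on $\Gamma$. Since $\bar\lambda\ge\min\{\varepsilon,B_2\}$, there is a least $\Gamma\ge1$ for which (3) holds on $\mathcal D_m$, and
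$$\Gamma\le1\vee\frac{B_2\sqrt{6Ws^*/r}}{\min\{\varepsilon,B_2\}}.$$
For $j\in S$, the definition of $\kappa_m$ gives $\lambda_j^*\le8\Gamma\kappa_m(|u_j|\vee\varepsilon)$. Hence
$$0\le v_j\le|u_j|+\lambda_j^*\le9\Gamma\kappa_m(|u_j|\vee\varepsilon),$$
and Theorem C.1(b) yields (4). For (5), use $v_j=|u_j|+(1-\tilde w_2)\lambda_j^*$ on $S_2$. $\square$

## D GENERALIZATION ANALYSIS: PROOF OF THEOREM 4.1

We use Hoeffding's inequality (1963) in the following form. If $X_1,\dots,X_m$ are i.i.d. with values in $[0,M]$ and $x>0$, then $\mathbb EX_1-\frac1m\sum_iX_i\le M\sqrt{x/(2m)}$ with probability at least $1-e^{-x}$.

*Proof of Theorem 4.1.* Cover $\Theta\subseteq\mathbb R^{2d+4}$ by $N\le(C'm)^{2d+4}$ cubes of side $1/m$, where $C'$ depends only on the parameter bounds. Choose one point of $\Theta$ in each cube that meets it. These points do not depend on the sample.

By Lemma 4.1, the loss $\|\beta_T-\beta^*\|^2$ lies in $[0,R^2]$ and varies by at most $2RC/m$ between points of $\Theta$ in one cube. Hoeffding's inequality and a union bound give, with probability at least $1-p$,
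$$\sup_{\theta\in\Theta}\big(\mathcal L_{gen}(\theta)-\mathcal L_{train}(\theta)\big)\le R^2\sqrt{\frac{\log(N/p)}{2m}}+\frac{4RC}m.$$
This is (6) after enlarging $C$.

To obtain (7), let $m_0=2\vee(1-e^{-C_\Theta})^{-4}$. If $m\ge m_0$, then
$$\log\big(\sqrt m(1-e^{-C_\Theta KT})\big)\ge\tfrac14\log m\ge\tfrac18\log(2m),$$
so (6) implies (7) with $c_1\ge C$ and $c_3=8C^2$. If $m<m_0$, the gap is at most $R^2$. The first term of (7) covers this once $c_1\ge R^2\sqrt{m_0}$. $\square$

### D.1 ROBUSTNESS: PROOF OF LEMMA 4.1

Put $B=\max\{1,B_2,\lambda_{\max}\}$ and $\mu_0=\rho_--\xi_{\max}$. If a set $I$ as in (3) exists, then $g^2\le r\lambda_{\max}^2$. Otherwise $d\le s$, and $g^2\le sB_2^2$. In both cases Theorem C.1(a) gives the first claim with $R=2B\sqrt s/\mu_0$.

Let $\delta=\|\theta-\hat\theta\|_\infty$, and mark all quantities of the second network with hats. The derivative of $\sigma(\eta_j)^t$ in $\eta_j$ is
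$$t\sigma^t(1-\sigma)\le(\sigma+\dots+\sigma^t)(1-\sigma)\le1.$$
So in every block $\lambda,\hat\lambda\le B$ and $\|\lambda-\hat\lambda\|_\infty\le B\delta$. The formula for $q'$ then gives $\|\nabla f-\nabla\hat f\|_\infty\le3B\delta$ at every point.

Fix a layer, and let $J$ be the union of $S$ with the supports of $\beta,\beta^+,\hat\beta,\hat\beta^+$. By Theorem C.1(a), $|J|\le s$. By (9),
$$\|\nabla f(\hat\beta)_J\|\le\|\nabla f(\beta^*)_J\|+\rho_+R\le2B\sqrt s+\rho_+R.$$
The Lipschitz properties of $\mathcal T$ and (10) now give
$$\begin{aligned}\|\beta^+-\hat\beta^+\|&\le(1-\alpha\mu)\|\beta-\hat\beta\|+\|(\alpha\nabla f(\hat\beta)-\hat\alpha\nabla\hat f(\hat\beta))_J\|+\|(\alpha\lambda-\hat\alpha\hat\lambda)_J\|\\&\le(1-\alpha_{\min}\mu_0)\|\beta-\hat\beta\|+C_0\delta,\end{aligned}$$
where $C_0=\rho_+R+B\sqrt s\,(3+4/\rho_+)$. Both networks start at $0$, so their distance never exceeds $C_0\delta/(\alpha_{\min}\mu_0)$. $\square$

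## E DETAILS OF SECTIONS 2.3 AND 5

### E.1 PROOF OF PROPOSITION 2.1

Fix $I\subseteq S^c$ with $|I|=r$.

(a) Here $A=S$, so $\|(\lambda_1)_S\|\ge0.9g$. Since $r>\tilde s/2$, condition (2) gives
$$\|(\lambda_1)_I\|^2\ge\tfrac{121}2\cdot0.81\,Wg^2\ge49Wg^2.$$
Step 1 in Appendix C does not use safety. Applied to $\beta=0$, it gives $\|\beta^*\|\le2g/\mu$. By Assumption 2.1(c) and (9) for $L$,
$$\tfrac78\|(\lambda_0)_I\|\le\|(\nabla L(0)-u)_I\|\le2\kappa g.$$
Hence $\|(\lambda_0)_I\|^2\le6Wg^2$. Finally, $\lambda_{1,j}^2\le\lambda_{0,j}^2+(\lambda_j^*)^2$, so $\|\lambda_I^*\|^2\ge43Wg^2$.

(b) An index with $\lambda_j^*\ge B_2$ can lie in $A$ only if it lies in $S$. So $|A|\le s^*+\tilde s/4\le\tilde s/2$, and $g^2\le\tilde sB_2^2/2$. The set $I$ contains at least $\tilde s/4$ of the large entries, whence $\|\lambda_I^*\|^2\ge3\tilde sWB_2^2\ge6Wg^2$.

(c) No such $I$ exists. $\square$

### E.2 PROOF OF PROPOSITION 5.1

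Take $s^*=1$, $\tilde s=819$, $\rho_-=1/2$ and $\rho_+=B_1=B_2=1$. Put $\nu=1/(2s)$ and $d=8s+1$, so that $\nu(d-1)=4$. All losses have the form $L(\beta)=\frac12(\beta-\beta^*)^\top H(\beta-\beta^*)$. The space $\mathcal P$ consists of the following problems, for $i=1,\dots,d$.

| Problem | $H$ | $\beta^*$ |
|---|---|---|
| null | $\mathrm{Id}$ | $0$ |
| weak $i$ | $\mathrm{Id}$ | $(\nu/2)e_i$ |
| coupled $i$ | $\mathrm{Id}-\nu\mathbf 1\mathbf 1^\top$ | $-e_i$ |

In every case $u=0$ and $\lambda_0\le1$. Also $\nu(\mathbf 1^\top v)^2\le\|v\|^2/2$ whenever $\|v\|_0\le s$. Thus Assumption 2.1 holds. The coupled losses are nonconvex, which CSS explicitly allow.

Fix an admissible $\theta$.

**Case 1: some $\lambda_i^*\ge\nu/2$.** On weak problem $i$ every iterate is $0$, so the error is $\nu/2$ at every depth.

**Case 2: all $\lambda_j^*<\nu/2$.** Choose $i$ maximizing $\eta_i$, and run coupled problem $i$. In block $t$, put $\tau=1-\sigma(\eta_i)^t\in(0,1)$. Since $\nabla L(0)=e_i-\nu\mathbf 1$,
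$$\lambda_{t,i}\ge(1-\tau)(1-\nu),\qquad\lambda_{t,j}\le\nu(1-\tau/2)\quad(j\ne i).$$
Because $\alpha,\xi\le1$, coordinate $j$ before thresholding equals
$$\gamma_j\beta_j+\alpha\nu(1+\mathbf 1^\top\beta)-\alpha\mathbb 1\{j=i\}\qquad\text{for some }\gamma_j\in[1-\alpha,1].$$

Let $y=\sum_{j\ne i}\beta_j$ and $x=(-\beta_i)_+$. We claim that at every layer $\beta_j\ge0$ for $j\ne i$ and $y\ge2x$. This holds at the start. If it holds at $\beta$, then $\mathbf 1^\top\beta\ge y/2$, and the two displays give
$$\beta_j^+\ge(1-\alpha)\beta_j+\alpha\nu(y+\tau)/2\quad(j\ne i),\qquad x^+\le x+\alpha\tau.$$
Summing over $j\ne i$ yields
$$y^+\ge(1+\alpha)y+2\alpha\tau\ge2x^+.$$
This proves the claim. It also shows that $y$ is positive after one layer and then grows geometrically. Hence the error tends to infinity.

*Part (b).* For $\mathcal D_m=\mathcal P$ we have $\kappa_m=1$ and $\|(|u|\vee\varepsilon)_S\|\le\varepsilon$. In both cases some problem has limiting error at least $\nu/2$. Letting $T\to\infty$ gives $c'_\theta\ge\nu/(2\varepsilon)$.

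*Part (a).* Take $\alpha=1$, $\sigma(\eta_j)=0.9$, $\lambda_j^*=\varepsilon<\nu/2$, and any $w$ with $\xi\le\xi_{\max}=1/4$. Since $u=0$, this parameter meets the constraints of CSS for every sample. Give coupled problem $1$ probability $1/(2m)$, and give the null problem the rest.

With probability $(1-\frac1{2m})^m\ge\frac12$, all training problems are null, and then $\mathcal L_{train}=0$. By Case 2, $\mathcal L_{gen}\to\infty$ as $T\to\infty$. The parameter is safe for the null problem, so safety on the training set alone would not suffice either. $\square$
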